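\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sol}{\mathrm{Sol(P)}}
\newcommand{\tou}{\xrightarrow{u}\infty}

\title{An Elementary Proof of the Directional Optimality Condition at Infinity and Its Companion Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kien, Tuyen, and Nghi used directional subdifferentials at infinity to prove three theorems on nonsmooth optimization over unbounded sets: a necessary optimality condition, a criterion for solution existence, coercivity and weak sharp minima, and a criterion for error bounds. We derive all three from the definitions by minimizing one explicit auxiliary function. The proof uses compactness and the gradient of the Euclidean norm, and needs neither Ekeland's principle nor any subdifferential calculus. It also shows that the optimality condition holds along every sequence on which the objective grows sublinearly, whether or not the sequence is minimizing.
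\end{abstract}

\section{Introduction}

A function that is bounded below on an unbounded set may approach its infimum only along sequences that leave every ball. First-order conditions for such problems must be written in terms of limits of normals and subgradients along these sequences.

Nguyen and Pham \cite{NP} developed constructions of Clarke type for this purpose. Kim, Nguyen, and Pham \cite{KNP} developed limiting constructions and applied them to optimality conditions and weak sharp minima, and Tuyen \cite{T} applied them to error bounds. Kien, Tuyen, and Nghi \cite{KTN} then refined the theory by recording the direction $u$ in which a sequence escapes. Their principal theorem concerns a lower semicontinuous function $f$ that is bounded below on a closed set $\Omega\subset\R^n$. Under a qualification condition, if a minimizing sequence escapes in direction $u$, then
\begin{equation}\label{eq:stat}
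0\in\partial f(\infty;u)+N_\Omega(\infty;u).
\end{equation}
Their other two theorems assume that this inclusion fails in every asymptotic direction of $\Omega$. They yield solution existence, coercivity and weak sharp minima in one case, and an error bound in the other.

The proof of \eqref{eq:stat} in \cite{KTN} combines Ekeland's principle \cite{E}, the limiting sum rule at finite points, representations of the directional subdifferentials as limits of subgradients, and a directional sum rule at infinity. The other two theorems are reduced, through the same calculus, to the nondirectional theorems of \cite{KNP,T}. Another approach to minimizing sequences, valid in Banach spaces, is the sequential extremal principle of Cuong and Kruger \cite{CK}, recently refined by Cuong, Kruger, and Thao \cite{CKT}. It rests on a separation theorem that is again obtained from Ekeland's principle and sum rules.

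In this paper we give a proof that uses none of these results. We minimize the distance from $(y,0)$ to an epigraph, plus a quadratic penalty, over $y\in\Omega$. This device is not new. It is Mordukhovich's method of metric approximations \cite{M80}, in the form used to prove the Kruger--Mordukhovich extremal principle \cite{KM} in finite dimensions; see \cite[Theorem 2.8]{M06}. Moving a point by less than its distance to a sublevel set is also standard for error bounds \cite{I,T}, and Ekeland's principle has been applied with a radius comparable to the norm of the point, for instance in \cite{JPT}. Our contributions are the following.

\medskip
$\bullet$ We weight the penalty so that a single inequality preserves the direction of escape, keeps the distance term differentiable, and makes the gradient of the penalty tend to zero. The method then applies directly at infinity, and the three theorems of \cite{KTN} follow from one short argument.

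\medskip
$\bullet$ We obtain \eqref{eq:stat} with the hypothesis $f(x_k)\to\inf_\Omega f$ weakened to $f(x_k)/\|x_k\|\to0$.

\medskip
Section \ref{sec:pre} contains the definitions, and Section \ref{sec:key} contains the argument just described. Section \ref{sec:app} deduces the three theorems. It ends with an independent proof, by the same method, of the directional Lipschitz criterion of \cite{KTN}. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Regular Normals}

All norms are Euclidean, including the norm on $\R^n\times\R$. We write $\mathbb S$ for the unit sphere of $\R^n$ and $\mathbb B_R$ for the closed ball of radius $R$ about the origin. We put $\Rb:=\R\cup\{+\infty\}$, $[a]_+:=\max\{a,0\}$, and $\dist(x;\emptyset):=+\infty$. A function $f\colon\R^n\to\Rb$ is lower semicontinuous (l.s.c.) when $\epi f:=\{(x,t)\in\R^n\times\R\mid t\ge f(x)\}$ is closed.

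For $u\in\mathbb S$, the notation $x_k\tou$ means that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u$. Note that
\begin{equation}\label{eq:dir}
\sigma_k\to+\infty\ \text{ and }\ x_k/\sigma_k\to u\quad\Longrightarrow\quad x_k\tou,
\end{equation}
because then $\|x_k\|/\sigma_k\to1$. The asymptotic cone $\Omega^\infty$ of $\Omega\subset\R^n$ consists of all limits of sequences $x_k/\sigma_k$ with $x_k\in\Omega$ and $\sigma_k\to+\infty$.

The \emph{regular (Fr\'echet) normal cone} $\widehat N_C(\bar w)$ to a set $C$ at $\bar w\in C$ consists of the vectors $v$ such that $\langle v,w-\bar w\rangle\le o(\|w-\bar w\|)$ as $w\to\bar w$ in $C$. We use two immediate consequences of this definition.
\begin{enumerate}
\item[(F1)] If $\bar w$ minimizes $\varphi$ over $C$ and $\varphi$ is differentiable at $\bar w$, then $-\nabla\varphi(\bar w)\in\widehat N_C(\bar w)$. Indeed, $0\le\varphi(w)-\varphi(\bar w)=\langle\nabla\varphi(\bar w),w-\bar w\rangle+o(\|w-\bar w\|)$ for $w\in C$.
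\item[(F2)] If $(\xi,-\lambda)\in\widehat N_{\epi f}(z,t)$, then $\lambda\ge0$. Indeed, $(z,t+s)\in\epi f$ for all $s>0$.
\end{enumerate}

\subsection{Directional Normal Cones and Subdifferentials at Infinity}

The following objects are those defined in \cite[Section 3]{KTN}.

\begin{definition}\label{def}
Let $\Omega\subset\R^n$ be closed, let $f\colon\R^n\to\Rb$ be l.s.c., and let $u\in\mathbb S$. Put
\begin{align*}
N_\Omega(\infty;u)&:=\big\{\lim v_k \mid v_k\in\widehat N_\Omega(y_k),\ y_k\in\Omega,\ y_k\tou\big\},\\
\mathcal N_f(u)&:=\big\{\lim w_k \mid w_k\in\widehat N_{\epi f}(z_k,t_k),\ (z_k,t_k)\in\epi f,\ z_k\tou\big\}.
\end{align*}
The first set is the \emph{directional normal cone at infinity}. The \emph{limiting} and \emph{singular directional subdifferentials at infinity} are
\[
\partial f(\infty;u):=\{\xi\mid(\xi,-1)\in\mathcal N_f(u)\},\qquad
\partial^\infty f(\infty;u):=\{\xi\mid(\xi,0)\in\mathcal N_f(u)\}.
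\]
\end{definition}

Both $N_\Omega(\infty;u)$ and $\mathcal N_f(u)$ are invariant under multiplication by positive scalars. Adding a constant to $f$ translates its epigraph vertically, so it changes neither subdifferential.

If $u\notin(\dom f)^\infty$, both subdifferentials are empty. To include this case, we write qualification conditions with ``$\subset\{0\}$'' where \cite{KTN} has ``$=\{0\}$''. This only weakens the hypotheses.

\section{Metric Approximation at Infinity}\label{sec:key}

Let $\Omega\subset\R^n$ be nonempty and closed, and let $g\colon\R^n\to\Rb$ be l.s.c. Put
\begin{equation}\label{eq:S}
S:=\{x\in\Omega\mid g(x)\le0\},\qquad r(x):=\min\{\|x\|,\dist(x;S)\}.
\end{equation}
The set $S$ is closed, so $r>0$ outside $S\cup\{0\}$. We allow $S=\emptyset$, in which case $r(x)=\|x\|$.

The next proposition contains all the work needed for the three theorems.

\begin{proposition}\label{prop:key}
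Let $u\in\mathbb S$ satisfy
\begin{equation}\label{eq:CQg}
\partial^\infty g(\infty;u)\cap\big(-N_\Omega(\infty;u)\big)\subset\{0\}.
\end{equation}
If there are points $x_k\in\Omega\setminus S$ with $x_k\tou$ and $g(x_k)/r(x_k)\to0$, then
\[
0\in\partial g(\infty;u)+N_\Omega(\infty;u).
\]
\end{proposition}

\begin{proof}
After dropping finitely many terms, we have $r_k:=r(x_k)>0$ and $0<g(x_k)<\infty$. The function
\[
\Phi_k(y,z,t):=\|(y,0)-(z,t)\|+\frac{\|y-x_k\|^2}{r_k}
\]
is continuous and has bounded sublevel sets. It therefore attains its minimum over the closed set $\Omega\times\epi g$, at a point $(y_k,z_k,t_k)$. Let $\rho_k:=\|(y_k,0)-(z_k,t_k)\|$. Comparing with the point $(x_k,x_k,g(x_k))$ and dividing by $r_k$ gives
\begin{equation}\label{eq:est}
\frac{\rho_k}{r_k}+\Big(\frac{\|y_k-x_k\|}{r_k}\Big)^2\le\frac{g(x_k)}{r_k}\longrightarrow0.
\end{equation}
Thus $\|y_k-x_k\|$ and $\|z_k-y_k\|$ are $o(r_k)$. Since $r_k\le\|x_k\|$, both $y_k/\|x_k\|$ and $z_k/\|x_k\|$ tend to $u$, so $y_k\tou$ and $z_k\tou$ by \eqref{eq:dir}. Since $r_k\le\dist(x_k;S)$, we have $y_k\in\Omega\setminus S$ for large $k$. Hence $(y_k,0)\notin\epi g$, and so $\rho_k>0$.

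For these $k$ the function $\Phi_k$ is differentiable at its minimizer, and
\[
(\xi_k,-\lambda_k):=\frac{(y_k,0)-(z_k,t_k)}{\rho_k}
\]
is a unit vector. Applying (F1) first in the variable $(z,t)$ and then in the variable $y$, we get
\[
(\xi_k,-\lambda_k)\in\widehat N_{\epi g}(z_k,t_k),\qquad
-\xi_k-\frac{2(y_k-x_k)}{r_k}\in\widehat N_\Omega(y_k).
\]
Along a subsequence, $(\xi_k,-\lambda_k)$ converges to a unit vector $(\xi,-\lambda)$, and $\lambda\ge0$ by (F2). Since $(y_k-x_k)/r_k\to0$ by \eqref{eq:est}, Definition \ref{def} gives
\[
(\xi,-\lambda)\in\mathcal N_g(u),\qquad -\xi\in N_\Omega(\infty;u).
\]
If $\lambda=0$, then $\xi$ is a unit vector in the intersection in \eqref{eq:CQg}, which is impossible. Hence $\lambda>0$, $\xi/\lambda\in\partial g(\infty;u)$, and $-\xi/\lambda\in N_\Omega(\infty;u)$.
\end{proof}

\begin{remark}
The sum rule at infinity in \cite{KTN} is proved by transferring the qualification condition to distant finite points, splitting subgradients there, and showing that the two parts stay bounded. None of these steps occurs above. The two normals come from the two partial gradients of $\Phi_k$, the multipliers have norm one by construction, and \eqref{eq:CQg} is used only after the limit has been taken.
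\end{remark}

Compactness of the sphere turns the proposition into a growth estimate.

\begin{corollary}\label{cor:growth}
Suppose that \eqref{eq:CQg} holds and $0\notin\partial g(\infty;u)+N_\Omega(\infty;u)$ for every $u\in\Omega^\infty\cap\mathbb S$. Then there are $\gamma,R>0$ such that
\[
g(x)\ge\gamma\, r(x)\qquad\text{for all }x\in\Omega\setminus S\text{ with }\|x\|>R.
\]
\end{corollary}

\begin{proof}
Otherwise there are $x_k\in\Omega\setminus S$ with $\|x_k\|>k$ and $0<g(x_k)<r(x_k)/k$. A subsequence of $x_k/\|x_k\|$ converges to some $u\in\Omega^\infty\cap\mathbb S$, and Proposition \ref{prop:key} gives a contradiction.
\end{proof}

\section{Applications}\label{sec:app}

Theorems \ref{thm:opt}, \ref{thm:sol} and \ref{thm:eb} below contain the three theorems of \cite[Section 4]{KTN}, in the same order. That paper also assumes that $\Omega$ meets the domain of the function in an unbounded set. We do not need this assumption.

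\subsection{Directional Optimality Conditions at Infinity}

Consider the problem
\begin{equation}
\min_{x\in\Omega}f(x),\tag{P}
\end{equation}
where $\Omega\subset\R^n$ is nonempty and closed and $f\colon\R^n\to\Rb$ is l.s.c. As in \cite{KTN}, the value $f_*:=\inf_\Omega f$ is assumed finite throughout this subsection. The solution set is denoted by $\Sol$.

We begin with the main theorem.

\begin{theorem}\label{thm:opt}
Let $u\in\Omega^\infty\cap\mathbb S$ satisfy
\begin{equation}\label{eq:CQf}
\partial^\infty f(\infty;u)\cap\big(-N_\Omega(\infty;u)\big)\subset\{0\}.
\end{equation}
Suppose that $x_k\in\Omega$, $x_k\tou$, and $f(x_k)\to f_*$ or, more generally, $f(x_k)/\|x_k\|\to0$. Then
\[
0\in\partial f(\infty;u)+N_\Omega(\infty;u).
\]
\end{theorem}

\begin{proof}
The function $g:=f-f_*+1$ has the same subdifferentials as $f$, and $g\ge1$ on $\Omega$. Thus $S=\emptyset$ and $g(x_k)/r(x_k)=g(x_k)/\|x_k\|\to0$. Apply Proposition \ref{prop:key}.
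\end{proof}

The sublinear growth hypothesis covers new cases, and it cannot be replaced by linear growth with a small constant.

\begin{example}
Let $\Omega=\R$ and $u=1$, so that $N_\Omega(\infty;1)=\{0\}$. Both functions below have $\partial^\infty f(\infty;1)=\{0\}$.

(a) For $f(x)=\ln(1+x^2)$, every minimizing sequence converges to $0$, so the optimality condition of \cite{KTN} does not apply. Theorem \ref{thm:opt} applies with $x_k=k$, and indeed $\partial f(\infty;1)=\{0\}$.

(b) For $f(x)=\varepsilon|x|$ with $\varepsilon>0$, we have $f(k)/k=\varepsilon$ and $\partial f(\infty;1)=\{\varepsilon\}$, so \eqref{eq:stat} fails.
\end{example}

The second theorem treats the case in which no direction is stationary.

\begin{theorem}\label{thm:sol}
Suppose that \eqref{eq:CQf} holds and $0\notin\partial f(\infty;u)+N_\Omega(\infty;u)$ for every $u\in\Omega^\infty\cap\mathbb S$. Then:
\begin{enumerate}[\rm(i)]
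\item $\Sol$ is a nonempty compact set;
\item there are $c,R>0$ with $f(x)-f_*\ge c\dist(x;\Sol)$ for all $x\in\Omega\setminus\mathbb B_R$;
\item $f(x)\to+\infty$ as $\|x\|\to\infty$ in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary \ref{cor:growth}, applied to $g:=f-f_*+1$, gives $\gamma,R>0$ with $f(x)-f_*+1\ge\gamma\|x\|$ on $\Omega\setminus\mathbb B_R$. Enlarging $R$ so that $R\ge2/\gamma$, we obtain
\begin{equation}\label{eq:lin}
f(x)-f_*\ge\tfrac{\gamma}{2}\|x\|\qquad\text{for all }x\in\Omega\setminus\mathbb B_R.
\end{equation}
This proves (iii). It also shows that the nonempty closed set $\{x\in\Omega\mid f(x)\le f_*+1\}$ is bounded. The l.s.c.\ function $f$ attains its minimum on this compact set, and the minimizers form a closed subset of it. This proves (i).

By \eqref{eq:lin}, $\Sol\subset\mathbb B_R$. Hence $\dist(x;\Sol)\le2\|x\|$ whenever $\|x\|>R$, and \eqref{eq:lin} gives (ii) with $c=\gamma/4$.
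\end{proof}

\subsection{Error Bounds at Infinity}

Let $g$, $\Omega$ and $S$ be as in Section \ref{sec:key}; here $g$ need not be bounded below. The third theorem is the case $S\ne\emptyset$ of Corollary \ref{cor:growth}.

\begin{theorem}\label{thm:eb}
Let $S\ne\emptyset$. Suppose that \eqref{eq:CQg} holds and $0\notin\partial g(\infty;u)+N_\Omega(\infty;u)$ for every $u\in\Omega^\infty\cap\mathbb S$. Then there are $\alpha,R>0$ such that
\[
\dist(x;S)\le\alpha[g(x)]_+\qquad\text{for all }x\in\Omega\setminus\mathbb B_R.
\]
\end{theorem}

\begin{proof}
Take $\gamma$ and $R$ from Corollary \ref{cor:growth}, and enlarge $R$ so that $\mathbb B_R$ meets $S$. Let $x\in\Omega\setminus\mathbb B_R$. There is nothing to prove if $x\in S$. Otherwise, since $\dist(x;S)\le2\|x\|$, we have $\dist(x;S)\le2r(x)\le(2/\gamma)g(x)$. Thus $\alpha=2/\gamma$ works.
\end{proof}

\subsection{Directional Lipschitzness at Infinity}

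This subsection is not needed for the theorems above. Following \cite{KTN}, call $f\colon\R^n\to\R$ \emph{Lipschitz at infinity in direction} $u\in\mathbb S$ if it is Lipschitz on
\[
V_{R,\delta}:=\big\{x\mid\|x\|>R,\ \big\|x-\|x\|u\big\|\le\delta\|x\|\big\}
\]
for some $R,\delta>0$. The criterion below is the directional analogue of a classical pointwise one \cite[Theorem 9.13]{RW}. It is proved in \cite[Section 3.3]{KTN} with a smooth cutoff and a nonsmooth mean value theorem. A metric approximation replaces both.

\begin{proposition}
An l.s.c.\ function $f\colon\R^n\to\R$ is Lipschitz at infinity in direction $u\in\mathbb S$ exactly when $\partial^\infty f(\infty;u)=\{0\}$. When this holds, $\partial f(\infty;u)$ is a nonempty compact set.
\end{proposition}

\begin{proof}
Suppose that $f$ is $L$-Lipschitz on $V_{R,\delta}$. Let $z$ be an interior point of this set, and let $(\xi,-\lambda)\in\widehat N_{\epi f}(z,t)$. The points $(z+s\xi,t+sL\|\xi\|)$ lie in $\epi f$ for small $s>0$, so $\|\xi\|^2\le L\lambda\|\xi\|$. With (F2), this gives $\|\xi\|\le L\lambda$. Every sequence $z_k\tou$ is eventually in the interior of $V_{R,\delta}$, so
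\begin{equation}\label{eq:lip}
\|\xi\|\le L\lambda\qquad\text{for all }(\xi,-\lambda)\in\mathcal N_f(u).
\end{equation}
The set $\mathcal N_f(u)$ contains $0$ and is closed, by a diagonal argument. Hence $\partial^\infty f(\infty;u)=\{0\}$ and $\partial f(\infty;u)$ is compact.

To see that $\partial f(\infty;u)$ is nonempty, let $(z_k,t_k)$ be a point of $\epi f$ nearest to $(ku,f(ku)-1)\notin\epi f$. Then $\|z_k-ku\|\le1$, so $z_k\tou$, and (F1) gives a unit regular normal at $(z_k,t_k)$. A cluster point $(\xi,-\lambda)$ of these normals has $\lambda>0$ by \eqref{eq:lip}, so $\xi/\lambda\in\partial f(\infty;u)$.

Now suppose that $f$ is not Lipschitz on any $V_{R,\delta}$. Choose $a_k,b_k\in V_{k,1/k}$ with
\begin{equation}\label{eq:steep}
f(b_k)-f(a_k)>k\|b_k-a_k\|.
\end{equation}
Any $c_k\in[a_k,b_k]$ satisfies $\|c_k-\sigma_ku\|\le\sigma_k/k$, where $\sigma_k>k$ is the corresponding convex combination of $\|a_k\|$ and $\|b_k\|$. So $c_k\tou$ by \eqref{eq:dir}. Cut $[a_k,b_k]$ into pieces of length at most $1$. At least one piece satisfies \eqref{eq:steep}, and we rename its endpoints $a_k,b_k$. Then $b_k\tou$ and $h_k:=\|b_k-a_k\|\in(0,1]$.

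The continuous function
\[
(s,z,t)\longmapsto\|(b_k,s)-(z,t)\|+\frac{(s-f(a_k))^2}{k^2h_k}
\]
has bounded sublevel sets, so it has a minimizer $(s_k,z_k,t_k)$ over $\R\times\epi f$. Its value at $(f(a_k),a_k,f(a_k))$ is $h_k$. Therefore $\|z_k-b_k\|\le1$ and $|s_k-f(a_k)|\le kh_k$. It follows that $z_k\tou$ and, by \eqref{eq:steep}, that $s_k<f(b_k)$. Hence $(b_k,s_k)-(z_k,t_k)\neq0$. By (F1), the normalization $(\xi_k,-\lambda_k)$ of this vector lies in $\widehat N_{\epi f}(z_k,t_k)$. The derivative in $s$ vanishes at the minimizer, so
\[
|\lambda_k|=\frac{2|s_k-f(a_k)|}{k^2h_k}\le\frac2k.
\]
Any cluster point of $(\xi_k)$ is thus a unit vector in $\partial^\infty f(\infty;u)$.
\end{proof}

\section{Conclusions}\label{sec:con}

The three theorems of \cite{KTN} follow from one minimization and the estimate \eqref{eq:est}. The case of an empty sublevel set gives the optimality condition, solution existence, coercivity and weak sharp minima. The case of a nonempty sublevel set gives the error bound. Finite dimension is used to attain the minimum and to extract convergent subsequences of unit vectors, so the argument does not replace the Banach space theory of \cite{CK,CKT}.

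\end{document}
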